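# The Exact Overhead of Collaborative Phased Elimination in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted collaborative bandit model, the algorithm W-CPE-BAI of Réda, Vakili and Kaufmann (2022) is known to match the lower bound on the exploration cost up to a factor of order $\log(1/\Delta'_{\min})$, where $\Delta'_{\min}$ is the smallest gap. We determine how far this guarantee can be improved. With $M$ agents and $\Lambda=\min(M,1/\Delta'_{\min})$, the worst-case factor is
$$\Big(\frac4{\pi^2}+o(1)\Big)(\log\log\Lambda)^2 .$$
It is exponentially smaller than the known bound, yet unbounded. The upper bound is a maximal inequality of Rademacher–Menshov type for nested optimal allocations, and the lower bound is an explicit family of instances. We also show that the factor becomes $\Theta(\sqrt{\log\Lambda})$ if the constraints of eliminated arms are dropped, and $\Theta(\log\Lambda)$ if past samples are dropped too. Changing one objective function makes it constant.

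## 1 Introduction

A weighted collaborative bandit has $M$ agents and $K\ge2$ arms. Agent $m$ observes rewards $\mathcal N(\mu_{k,m},1)$ from arm $k$, with $\mu_{k,m}\in[0,1]$. A known nonnegative matrix $W=(w_{n,m})$, with unit column sums and positive diagonal, defines the *mixed means* $\mu'_{k,m}=\sum_n w_{n,m}\mu_{k,n}$. With probability at least $1-\delta$, every agent $m$ must identify the arm $k_m^\star$ with largest mixed mean, which is assumed unique. The *exploration cost* $\tau$ is the total number of samples.

Réda et al. (2022) introduced this model. They proved that every such algorithm has $\mathbb E[\tau]\ge \widetilde T^\star\log(1/(2.4\delta))$, for a complexity $\widetilde T^\star$ recalled below. Their algorithm W-CPE-BAI re-solves an allocation problem in each phase and pays at most $O(\log(1/\Delta'_{\min}))$ times this amount as $\delta\to0$. They suggest that the extra factor may be inherent in the use of phases.

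Their proof adds up the allocations of all phases. The algorithm keeps its samples, however, so it pays only for the coordinatewise *maximum* of these allocations. We find how large this maximum can be.

**Related work.** The same logarithm appears in the guarantees of Fiez et al. (2019) for linear bandits and Du et al. (2023) for kernel bandits. To our knowledge the bound for W-CPE-BAI has not been improved. It is the bound quoted by Shidani and Vakili (2024), who obtain order-optimal regret in this model.

Algorithms built differently avoid the factor as $\delta\to0$. In combinatorial bandits, Chen et al. (2017) confine it to a term independent of $\delta$. One can also estimate the optimal allocation and then follow it, sequentially (Garivier and Kaufmann, 2016) or in batches (Jin et al., 2023; Tuynman and Degenne, 2025). Our lower bounds therefore concern specific elimination schemes, whose worst-case cost these works do not determine.

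Our tools have classical sources. Rademacher (1922) and Menshov (1923) showed that the largest of $L$ partial sums of an orthogonal series loses a factor $\Theta(\log^2L)$ in mean square. See Chobanyan et al. (2006) and Bednorz (2006) on the constant. We borrow the dyadic argument and the logarithmic peak underlying Menshov's example. Lemma 2 is a Pythagorean inequality in the sense of Bregman (1967), and Lemma 6 is a discrete form of the capacity estimate for an annulus. Theorem 3(iii) uses the telescoping argument of AdaGrad (McMahan and Streeter, 2010; Duchi et al., 2011).

**Contributions.** We find the sharp constant in a maximal inequality for sequences with one-sided $\chi^2$ increments. We then build bandit instances on which W-CPE-BAI follows a nearly extremal sequence. The same method measures what each ingredient of the algorithm contributes.

| Algorithm | Worst-case overhead |
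|---|---|
| Surviving arms only, fresh samples in each phase | $\Theta(\log\Lambda)$ |
| Surviving arms only, samples kept | $\Theta(\sqrt{\log\Lambda})$ |
| **W-CPE-BAI** | $(4/\pi^2+o(1))(\log\log\Lambda)^2$ |
| W-CPE-BAI with a projection step | at most $32$ |

**Notation.** The gaps are $\Delta'_{k,m}=\mu'_{k_m^\star,m}-\mu'_{k,m}$ for $k\ne k_m^\star$, and $\Delta'_{k_m^\star,m}=\min_{k\neq k_m^\star}\Delta'_{k,m}$. Maxima and inequalities between vectors are coordinatewise. We write
$$|x|=\sum_nx_n,\qquad V_m(x)=\sum_n\frac{w_{n,m}^2}{x_n},\qquad D(x,y)=\sum_n\frac{(x_n-y_n)^2}{y_n}.$$

## 2 Collaborative Phased Elimination

The relaxed complexity of Réda et al. (2022) is
$$\widetilde T^\star=\sum_{k}\min\big\{|t| : V_m(t)\le(\Delta'_{k,m})^2/2\ \text{ for all } m\big\}.$$
Their exact complexity $T^\star$ is the minimum of $\sum_k|t_k|$ subject to $V_m(t_k)+V_m(t_{k_m^\star})\le(\Delta'_{k,m})^2/2$ for all $m$ and $k\ne k_m^\star$. They show that $\widetilde T^\star\le T^\star\le2\widetilde T^\star$.

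W-CPE-BAI starts with one sample per arm and agent, so that the count vectors are $N_k(-1)=\mathbf 1$. It sets the active sets to $B_m=[K]$ and the proxy gaps to $\widetilde\Delta_{k,m}(0)=1$. Call $(k,m)$ *live* if $k\in B_m$ and $B_m$ contains at least two arms. While some pair is live, phase $r=0,1,\dots$ runs as follows.

1. For each arm $k$, compute
$$t_k(r)=\arg\min\big\{|t| : V_m(t)\le\widetilde\Delta_{k,m}(r)^2\ \text{ for all } m\big\}.\tag{1}$$
2. Draw as few new samples as possible so that $N_k(r)\ge\beta_\delta(N_k(r))\,t_k(r)$.
3. Compute the empirical mixed means $\hat\mu'_{k,m}$ from all samples, and the widths $\Omega_{k,m}(r)=\sqrt{\beta_\delta(N_k(r))V_m(N_k(r))}$. Remove $k$ from $B_m$ if $\hat\mu'_{k,m}+\Omega_{k,m}<\hat\mu'_{j,m}-\Omega_{j,m}$ for some $j\in B_m$.
4. Halve the proxy gaps of the pairs that are still live. The others stay *frozen* and remain in (1).

The threshold is $\beta_\delta(N)=2g_M(\delta/(KM))+4\sum_n\log(4+\log N_n)$, where $g_M(\delta)\sim\log(1/\delta)$. Put $\beta^*(\tau)=\beta_\delta(\tau\mathbf 1)$.

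We use one published concentration result (Kaufmann and Koolen, 2021; see Réda et al., 2022, Lemma 3). Under any sampling rule, the event
$$\mathcal E=\{|\hat\mu'_{k,m}(r)-\mu'_{k,m}|\le\Omega_{k,m}(r)\text{ for all }k,m,r\}$$
has probability at least $1-\delta$. On $\mathcal E$, the proof of Theorem 2 of Réda et al. gives
$$\tau\le32\log_2(8/\Delta'_{\min})\,\widetilde T^\star\beta^*(\tau)+KM.\tag{2}$$

**Definition 1.** The *overhead* of an algorithm on an instance is the infimum of the numbers $c$ such that $\mathbb P(\tau\le c\,\widetilde T^\star\log(1/\delta))\to1$ as $\delta\to0$. Its *worst-case overhead* is the supremum over instances with $\min(M,1/\Delta'_{\min})\le\Lambda$.

The next lemma, proved in Appendix C, reduces the exploration cost to the vectors $t_k^{\max}(r)=\max_{q\le r}t_k(q)$.

**Lemma 1.** *Fix an instance.*

*(i) For $a\in(4,8]$, let $\mathcal G_a$ be the event that no best arm is removed and $\widetilde\Delta_{k,m}(r)\ge\Delta'_{k,m}/a$ for all $k,m,r$. Then $\mathcal E\subseteq\mathcal G_8$, and $\mathbb P(\mathcal G_a)\to1$ as $\delta\to0$. On $\mathcal G_a$, the last phase has index at most $\log_2(8/\Delta'_{\min})$.*

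*(ii) We have $N_k(r)\le\mathbf 1+\beta_\delta(N_k(r))\,t_k^{\max}(r)$. For fixed $r$ and $\delta\to0$, uniformly over histories,*
$$N_k(r)\sim2\log(1/\delta)\,t_k^{\max}(r),\qquad\Omega_{k,m}(r)^2\sim V_m(t_k^{\max}(r)).$$

## 3 Lower Bound

Our first result shows that the logarithm in (2) cannot be replaced by a constant, even with two arms.

**Theorem 1.** *Let $\varepsilon>0$ and let $\Lambda$ be large enough. For every $K\ge2$ there is an instance with $M\le\Lambda$ and $\Delta'_{\min}\ge1/\Lambda$ on which, under W-CPE-BAI, $\tau/\log(1/\delta)$ converges in probability as $\delta\to0$ to a limit of at least*
$$\Big(\frac4{\pi^2}-\varepsilon\Big)(\log\log\Lambda)^2\,\widetilde T^\star .$$

As this is the typical cost, it limits guarantees both in expectation and with probability $1-\delta$.

The construction starts from a property of (1). Proxy gaps never increase, so each allocation is feasible in all earlier phases. This restricts how the allocations can move.

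**Lemma 2.** *If $t$ solves (1) and $y$ is feasible for it, then $\sum_nt_n^2/y_n\le|t|$. Equivalently, $D(t,y)\le|y|-|t|$.*

*Proof.* In the variables $v_n=1/t_n$, the constraints are linear and the objective $\sum_n1/v_n$ is strictly convex. First-order optimality gives $\sum_nt_n^2(1/y_n-1/t_n)\le0$. Expanding the square in $D$ gives the second form. ∎

**Definition 2.** Positive vectors $x^1,\dots,x^L$, of any common dimension, form a *chain* if
$$D(x^s,x^r)\le|x^r|-|x^s|\qquad\text{for all }s\le r.$$
Let $\rho(L)$ be the supremum of $|\max_rx^r|/|x^L|$ over chains of length at most $L$.

By Lemma 2, the successive allocations of each arm form a chain.

**Lemma 3.** *For all $L$, $\rho(L)\le(1+\frac12\lceil\log_2L\rceil)^2$. As $L\to\infty$,*
$$\rho(L)\sim\frac{\log^2L}{4\pi^2}.$$

The lower half of Lemma 3 is proved in Appendix A.1 and the upper half in Appendix B.1.

**Proof sketch of Theorem 1.** The full proof is in Appendix A. The extremal chain has a peak of height of order $\log^2L$ that visits $L$ coordinates in turn, while the total mass stays of order $L$.

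Two obstacles arise in making the algorithm follow it. First, each phase quadruples the required precision, whereas the mass of the chain grows slowly. We offset this by letting the number of live constraints shrink by about a factor of four per phase.

Second, the samples already collected tend to eliminate arms ahead of schedule. To prevent this, we give each agent that imposes a constraint a tiny weight on its own reward. Problem (1) samples that reward just enough to make the agent's constraint tight, which keeps its confidence interval wide until the intended phase. Both $M$ and $1/\Delta'_{\min}$ are $2^{O(L)}$. ∎

**Remark 1.** In these instances all agents have the same best arm, and all arms have the same optimizer $t$ in $\widetilde T^\star$. Allocating $(1+\sqrt{K-1})\,t$ to the best arm and $(1+1/\sqrt{K-1})\,t$ to the others shows that $T^\star\le(1+2/\sqrt K)\widetilde T^\star$. Since $K$ is arbitrary, the worst-case constant is the same relative to $T^\star$.

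## 4 A Matching Upper Bound

**Theorem 2.** *Let $L=1+\min\{\lceil\log_4M\rceil,\lfloor\log_2(8/\Delta'_{\min})\rfloor\}$. With probability at least $1-\delta$, W-CPE-BAI returns all best arms and*
$$\tau\le32\big(\rho(L)+\tfrac13\big)\,\widetilde T^\star\beta^*(\tau)+KM.$$
*Its overhead is at most $16(\rho(L)+\frac13)$.*

**Proof sketch.** The columns of $W$ sum to one, so the allocation of a live arm in phase $r$ has mass between $4^r$ and $M4^r$. Hence only the last $L$ phases of each arm matter, and their allocations form a chain. The details are in Appendix B.2. ∎

Since $L\le4+\log_2\Lambda$, Theorems 1 and 2 and Lemma 3 give our main result.

**Corollary 1.** *The worst-case overhead of W-CPE-BAI is $(4/\pi^2+o(1))(\log\log\Lambda)^2$ as $\Lambda\to\infty$.*

**Discussion.** Theorem 2 improves (2) without changing the algorithm. For fixed $M$, the factor is bounded however small the gaps are. The constant in Corollary 1 refers to the typical cost, and the bound holding with probability $1-\delta$ has a leading term four times larger. The hard instances are enormous. They rule out a constant guarantee, but they do not indicate poor performance at practical sizes.

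## 5 Other Allocation Rules

We consider three variants of W-CPE-BAI.

- **Unfrozen** keeps in (1) only the constraints of live pairs. Coordinates that occur in no constraint are set to zero.
- **Fresh** uses the allocations of Unfrozen but discards old samples, as in Fiez et al. (2019). It draws $\lceil\beta_rt_{k,n}(r)\rceil$ new samples, where $\beta_r=2\log(4KM(r+1)^2/\delta)$, and uses the width $2^{-r}$.
- **Projected** keeps all constraints of (1) but minimizes $D(t_k(r-1),t)$, with $t_k(-1)=0$. The original objective is $|t|=D(0,t)$.

**Theorem 3.** *With probability at least $1-\delta$, each variant returns all best arms within $1+\log_2(8/\Delta'_{\min})$ phases. Moreover:*

*(i) the worst-case overhead of Fresh is $\Theta(\log\Lambda)$;*

*(ii) the worst-case overhead of Unfrozen is $\Theta(\sqrt{\log\Lambda})$;*

*(iii) Projected has overhead at most $32$, and satisfies $\tau\le64\,\widetilde T^\star\beta^*(\tau)+KM$ on $\mathcal E$.*

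The proofs are in Appendices A.4 and B.3. Part (ii) and Corollary 1 show that keeping the constraints of eliminated arms reduces the worst-case overhead exponentially, although it can only increase the value of (1).

**On the communication cost.** Each phase uses one communication round, so Projected obeys the same communication bound as W-CPE-BAI. The unbounded factor in Theorem 1 therefore comes from solving (1) without regard to earlier allocations. The use of phases does not force it.

## 6 Conclusion

The logarithmic factor in the guarantee for W-CPE-BAI can be reduced to a squared iterated logarithm and no further. We have not addressed the terms of $\beta_\delta$ that are linear in $M$. The sharp constant for the $(1-\delta)$-quantile of the cost of W-CPE-BAI also remains open: our results place it between $4/\pi^2$ and $16/\pi^2$.

## A Proof of the Lower Bounds

For positive vectors $x^1,\dots,x^L$, define
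$$\chi(s,r)=\frac1{|x^s|}\sum_n\frac{(x_n^s)^2}{x_n^r}=1+\frac{D(x^s,x^r)+|x^s|-|x^r|}{|x^s|}.\tag{3}$$
The vectors form a chain exactly when $\chi(s,r)\le1$ for all $s\le r$. We also use the identity
$$\frac{(u^2-v^2)^2}{v^2}=(u-v)^2\Big(1+\frac uv\Big)^2\qquad(u,v>0).\tag{4}$$

### A.1 An Extremal Chain

For $\varepsilon\in(0,1/8]$, put
$$\ell(z)=\big|\log|1+1/z|\big|,\qquad\Phi_\varepsilon=\int_{\mathbb R}\ell^2(1+e^{\varepsilon\ell})^2\,dz,\qquad c^2=\frac1{(1+\varepsilon)\Phi_\varepsilon}.$$
The integral is finite. The Hilbert transform of the indicator of $[-1,0]$ is $\frac1\pi\log|1+1/z|$, and this transform is an isometry of $L^2$. Hence $\int\ell^2=\pi^2$. By dominated convergence, $c^2\to1/(4\pi^2)$ as $\varepsilon\to0$.

**Lemma 4.** *Fix $\varepsilon\in(0,1/8]$. For all large $L$ there is a chain $x^1,\dots,x^L$, with coordinates $0,\dots,3L$, such that:*

*(a) the masses $|x^r|$ are integers at most $(1+2\varepsilon)L$, and all entries exceed a positive constant depending only on $\varepsilon$;*

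*(b) $x_0^r$ increases with $r$, and $x_0^r\ge(1-\varepsilon)|x^r|$;*

*(c) $\chi(s,r)\le1+\varepsilon(s-r)$ for $s>r$;*

*(d) $|\max_rx^r|\ge(c^2-o(1))L\log^2L$.*

Letting $\varepsilon\to0$ in (a) and (d) proves the lower half of Lemma 3.

*Proof.* **The peak.** For $\kappa\in(0,1]$ and $z\neq0$, let
$$y(z)=\max\{0,\log(1/|z|)\},\qquad u(z)=\frac c\varepsilon\log\big(1+\kappa e^{\varepsilon y(z)}\big),\qquad f=u^2.$$
The function $f$ is even, and it is constant outside $[-1,1]$. For $0<d\le1$, put
$$G(d)=\int_{\mathbb R}\frac{(f(z+d)-f(z))^2}{f(z)}\,dz.$$
Since $\zeta/(1+\zeta)\le\min\{1,\log(1+\zeta)\}$ for $\zeta>0$, we have $0\le du/dy\le\min\{c,\varepsilon u\}$. Also $|y(z+d)-y(z)|\le\ell(z/d)$. Therefore
$$|u(z+d)-u(z)|\le c\,\ell(z/d),\qquad u(z+d)/u(z)\le e^{\varepsilon\ell(z/d)}.$$
By (4), $G(d)\le c^2\Phi_\varepsilon d=d/(1+\varepsilon)$.

The integrand of $G(d)$ vanishes outside $[-2,1]$ and is at most $f(z+d)^2/f(z)+f(z)$. Moreover, $\frac{c\kappa}{2\varepsilon}\le u\le\frac{c\kappa}\varepsilon e^{\varepsilon y}$, and $e^{4\varepsilon y}$ is locally integrable. Thus $\sup_dG(d)$ and $\int_{-2}^2f$ are both $O(\kappa^2)$. Fix $\kappa$ so that both are at most $\varepsilon^2/2$.

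Using the first bound on $G$ when $d\le\varepsilon^2$ and the second when $d\ge\varepsilon^2$, we obtain
$$G(d)\le\frac{\varepsilon d}{\varepsilon+d}.\tag{5}$$

**The chain.** Cut $[-1,2]$ into cells $\mathcal C_1,\dots,\mathcal C_{3L}$ of length $1/L$. For $r\in[L]$, define
$$x_n^r=L\int_{\mathcal C_n}f(z-r/L)\,dz\quad(n\ge1),\qquad x_0^r=\xi+r.$$
The interval $[-1-r/L,2-r/L]$ has length $3$ and contains $[-1,1]$. So $\sum_{n\ge1}x_n^r$ does not depend on $r$, and it is at most $\varepsilon^2L/2$. Choose $\xi\in[\varepsilon L,\varepsilon L+1)$ to make the masses integers. Then (a) and (b) hold, and $|x^r|-|x^s|=r-s$.

Let $s\neq r$ and $d=|r-s|/L$. By Cauchy–Schwarz on each cell and the evenness of $f$, the coordinates $n\ge1$ contribute at most $LG(d)$ to $D(x^s,x^r)$.

If $s<r$, coordinate $0$ contributes $(r-s)^2/(\xi+r)\le Ld^2/(\varepsilon+d)$. By (5), $D(x^s,x^r)\le Ld=r-s$, so the vectors form a chain.

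If $s>r$, coordinate $0$ contributes at most $(s-r)/\varepsilon$. By (3),
$$\chi(s,r)\le1+\frac{(2+1/\varepsilon)(s-r)}{\varepsilon L},$$
which gives (c) for large $L$.

Finally, the entry of $x^r$ on the cell $[(r-1)/L,r/L]$ is at least $f(1/L)\sim c^2\log^2L$. These $L$ cells are distinct, which gives (d). ∎

### A.2 From Vectors to Bandit Instances

Suppose we are given vectors $x^1,\dots,x^L$ with $O(L)$ coordinates, integer masses $O(L)$, and entries bounded below by a positive constant. Here asymptotic notation refers to $L\to\infty$ and is uniform in all indices. For an integer constant $C$ chosen below and a number $\lambda\in(2,4)$, set
$$\eta=2^{-CL},\quad r_0=CL+1,\quad\gamma_s=2^{-(r_0+s)},\quad S=4^{r_0+L},\quad b_s=4^{L-s}|x^s|.$$

**Agents.** For each *level* $s\in[L]$, cut $[0,1]$ into $b_s$ equal intervals. Call the intervals of the common refinement *atoms*. Each atom $\alpha$ has length $\operatorname{len}(\alpha)\ge(\max_sb_s)^{-2}=2^{-O(L)}$. There are two kinds of agents:

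- a *sensor* $i=(n,\alpha)$ for each coordinate $n$ and atom $\alpha$;
- a *tester* $m=(s,I)$ for each level $s$ and interval $I$ of that level.

**Weights.** For a sensor $i=(n,\alpha)$ and a tester $m=(s,I)$, let
$$p_{i,m}=\frac{x_n^s}{|x^s|}\,b_s\operatorname{len}(\alpha)\,\mathbb 1(\alpha\subseteq I),$$
so that $\sum_ip_{i,m}=1$. Column $m$ of $W$ has entries $w_{i,m}=(1-\eta)p_{i,m}$ and $w_{m,m}=\eta$, and is zero elsewhere.

The column of sensor $(n,\alpha)$ is a copy of the column of the level-1 tester whose interval contains $\alpha$. The diagonal of $W$ is then positive. A sensor has the same estimates, decisions and constraints as the tester it copies, so we need only follow the testers.

**Means.** Set $\mu_{1,m}=\lambda\gamma_s/\eta\le1$ for each tester $m$ of level $s$, and set all other means to zero. Arm 1 is best for every agent, and all gaps of a level-$s$ tester equal $\lambda\gamma_s$. Both $M$ and $1/\Delta'_{\min}$ are $2^{O(L)}$.

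In the *planned run*, each tester of level $s$ removes all its suboptimal arms at the end of phase $r_0+s$. All arms then share one deterministic allocation $t(q)$ in phase $q$. We compare it with
$$\bar t^{\,r}_{(n,\alpha)}=S\,x_n^r\operatorname{len}(\alpha).$$

**Lemma 5.** *Consider the planned run of W-CPE-BAI or Unfrozen. Assume that $\chi(s,r)\le4^{s-r}$ for $s>r$. For W-CPE-BAI, assume also that the vectors form a chain. If $C$ is large enough, the following hold.*

*(a) For $r\in[L]$ and every sensor $i$, $t_i(r_0+r)=(1+o(1))\bar t^{\,r}_i$. Also $|t(r_0+r)|=(1+o(1))S|x^r|$.*

*(b) For a tester $m$ of level $s$, let $F_m=V_m(t^{\max}(r_0+s-1))/\gamma_s^2$. If $s=1$, then $F_m=4$. Otherwise,*
$$F_m=\min_{1\le r<s}\Big[4^{s-r}-(1+o(1))\chi(s,r)\Big]+\frac{1+o(1)}{|x^s|}\sum_n\frac{(x_n^s)^2}{\max_{r<s}x_n^r}.$$

*(c) If $F_m>\lambda^2/4$ for every tester, the planned run occurs with probability tending to one as $\delta\to0$.*

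*Proof.* (a) Let $P_m(y)=\sum_ip_{i,m}^2/y_i$, where the sum is over sensors. For $m$ of level $s$, substitution gives $P_m(\bar t^{\,r})=\gamma_s^2\chi(s,r)$. In phase $r_0+r$, the constraint of $m$ is
$$(1-\eta)^2P_m(t)+\eta^2/t_m\le\gamma_{\min(r,s)}^2.\tag{6}$$
Unfrozen omits it when $s<r$.

By the assumptions on $\chi$, the choice $t_i=(1-\eta)\bar t^{\,r}_i$, $t_m=\eta/\gamma_s^2$ is feasible. With $Z=\sum_sb_s/\gamma_s^2=S\sum_s|x^s|$, it follows that
$$|t(r_0+r)|\le(1-\eta)|\bar t^{\,r}|+\eta Z.\tag{7}$$
Define $y_i=t_i(r_0+r)/(1-\eta)^2$ on the sensors. Since $\eta\le1/2$ and $|\bar t^{\,r}|\le Z$, (7) gives $|y|\le|\bar t^{\,r}|+6\eta Z$.

For each sensor $i$, exactly one level-$r$ tester $m$ has $p_{i,m}>0$, and $\bar t^{\,r}_i=p_{i,m}/\gamma_r^2$. By (6), these testers satisfy $P_m(y)\le\gamma_r^2$. Summing over them,
$$\sum_i(\bar t^{\,r}_i)^2/y_i\le b_r/\gamma_r^2=|\bar t^{\,r}|.$$
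Hence $D(\bar t^{\,r},y)\le|y|-|\bar t^{\,r}|\le6\eta Z$. Each ratio $\theta=y_i/\bar t^{\,r}_i$ therefore satisfies
$$(1-\theta)^2/\theta\le6\eta Z/\bar t^{\,r}_i\le\eta\,2^{O(L)},$$
where the constant in the exponent does not depend on $C$. For $C$ large enough, $\theta=1+o(1)$. Together with (7), this proves (a).

(b) The variable $t_m$ occurs only in the constraint of tester $m$ and its copies. This constraint is therefore tight in every phase in which $m$ is live.

By homogeneity, $t(q)=4^{q-r_0-1}t(r_0+1)$ for $q\le r_0+1$. This gives $F_m=4$ when $s=1$. It also shows that phases $q\le r_0$ do not affect the maximum when $s\ge2$.

For $1\le r<s$, tightness of (6) and part (a) give
$$\eta^2/t_m(r_0+r)=\gamma_s^2\big[4^{s-r}-(1+o(1))\chi(s,r)\big].$$
Minimizing over $r$ yields the first term of $F_m$. By (a), the sensors contribute the second.

(c) Let $\omega_m(q)^2=V_m(t^{\max}(q))$, which is nonincreasing in $q$. For $m$ of level $s$,
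$$2\omega_m(q)>\lambda\gamma_s\quad(q<r_0+s),\qquad2\omega_m(r_0+s)\le2\gamma_s<\lambda\gamma_s.$$
As $\delta\to0$, all counts tend to infinity, so the estimates converge to the true mixed means. As long as the plan has been followed, the widths converge to $\omega_m(q)$ by Lemma 1(ii). The strict inequalities then force the planned decisions with probability tending to one. Induction over the finitely many phases completes the proof. ∎

### A.3 Proof of Theorem 1

Apply Lemma 5 to the chain of Lemma 4, with $\lambda=4(1-\varepsilon)$. Its assumption on $\chi$ follows from Lemma 4(c).

For $s\ge2$, the first term of $F_m$ is at least $3-\varepsilon-o(1)$, again by Lemma 4(c). By Lemma 4(b), coordinate $0$ alone contributes at least $1-\varepsilon-o(1)$ to the second term. Thus $F_m\ge4-3\varepsilon>\lambda^2/4$ for large $L$, and the planned run occurs with probability tending to one.

By Lemmas 1(ii) and 5(a), $\tau/\log(1/\delta)$ converges in probability to
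$$2K\,|t^{\max}(r_0+L)|\ge(2-o(1))\,KS\,\big|\max_rx^r\big|.$$
In the last phase, the true gaps are exactly $\lambda$ times the proxy gaps. Therefore
$$\widetilde T^\star=\frac{2K}{\lambda^2}|t(r_0+L)|=\frac{2+o(1)}{\lambda^2}KS|x^L|.$$
By Lemma 4(a) and (d), the limit divided by $\widetilde T^\star$ is at least
$$\Big(\frac{16(1-\varepsilon)^2c^2}{1+2\varepsilon}-o(1)\Big)\log^2L.$$

Choose $C'=C'(\varepsilon)$ such that $M$ and $1/\Delta'_{\min}$ are at most $2^{C'L}$, and take $L=\lfloor(\log_2\Lambda)/C'\rfloor$. Then $\log L\sim\log\log\Lambda$. The fraction above tends to $4/\pi^2$ as $\varepsilon\to0$, which proves the theorem after renaming $\varepsilon$. ∎

### A.4 Lower Bounds in Theorem 3

Let $L$ be a perfect square, and let $x^r=\mathbf 1+\sqrt L\,e_r\in\mathbb R^L$, where $e_r$ is the $r$-th basis vector. For $s\ne r$,
$$\chi(s,r)=\frac{L-2+(1+\sqrt L)^2+(1+\sqrt L)^{-1}}{L+\sqrt L}\le2.$$

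Use the instance of Appendix A.2 with $\lambda=5/2$. Lemma 5 gives $F_m\ge2-o(1)>\lambda^2/4$, so Unfrozen follows the planned run with probability tending to one. So does Fresh, because its widths are $2^{-q}$ and $2<\lambda<4$.

The allocation $t_i=\bar t^{\,1}_i$, $t_m=\eta/\gamma_s^2$ satisfies $V_m(t)\le(2+\eta)\gamma_s^2\le(\lambda\gamma_s)^2/2$. Hence $\widetilde T^\star\le(1+o(1))KSL$.

By Lemma 5(a), the limit of $\tau/\log(1/\delta)$ is at least $(2-o(1))KSL^{3/2}$ for Unfrozen. It is at least $(2-o(1))KSL^2$ for Fresh, which pays for the sum of the allocations. Taking $L=\Theta(\log\Lambda)$ proves both lower bounds. ∎

## B Proof of the Upper Bounds

### B.1 The Maximal Inequality

Take a chain with $|x^L|=1$. Its masses are nondecreasing, so they are all at most $1$.

**The explicit bound.** By (4), for $s\le r$,
$$4\big\|(\sqrt{x^s}-\sqrt{x^r})_+\big\|_2^2\le|x^r|-|x^s|.$$
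For fixed $l$, the intervals $[L-(j+1)2^l,L-j2^l]$ contained in $[1,L]$ have disjoint interiors. The coordinatewise maximum of $(\sqrt{x^s}-\sqrt{x^r})_+$ over these intervals $[s,r]$ therefore has Euclidean norm at most $1/2$.

Every interval $[s,L]$ splits into such intervals, with at most one for each $0\le l<\lceil\log_2L\rceil$. The triangle inequality gives $\|\max_s\sqrt{x^s}\|_2\le1+\frac12\lceil\log_2L\rceil$.

**The sharp constant.** Extend the chain to $r\in\mathbb Z$ by repeating $x^1$ and $x^L$. By telescoping,
$$\sum_{s\in\mathbb Z}D(x^s,x^{s+d})\le d\qquad(d\ge1).\tag{8}$$
For finitely supported $v:\mathbb Z\to\mathbb R$, define the energy
$$E(v)=\sum_{d\ge1}\frac1{d^2}\sum_s(v_s-v_{s+d})^2.$$

Fix an integer $J\ge4$, and let $U_n^2=\max_rx_n^r$. Call coordinate $n$ *peaked* if $\max(x_n^1,x_n^L)\le U_n^2/J^2$. The other coordinates contribute at most $2J^2$ to $\sum_nU_n^2$.

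Fix a peaked coordinate, and write $u_r=\sqrt{x_n^r}$ and $h=U_n/J^2$. Slice $u$ into the $Q=J^2-J$ layers
$$v_r^{j}=\min\{h,(u_r-jh)_+\},\qquad J\le j<J^2.$$
These vanish outside $[L]$. We claim that, for all $s,r$,
$$4\Big(1-\frac2J\Big)^2\sum_j(v_s^j-v_r^j)^2\le\frac{(x_n^s-x_n^r)^2}{x_n^r}.\tag{9}$$
With $\sigma=|u_s-u_r|$, the sum on the left is at most $\min(\sigma^2,h\sigma)$.

- If $\sigma\ge4h$, the left side is at most $\sigma^2$, and (9) follows from (4).
- If $\sigma<4h$ and the sum is nonzero, then $\max(u_s,u_r)>Jh$. This gives $u_s/u_r\ge1-4/J$, and (9) again follows from (4).

We now bound the total energy of the layers of all peaked coordinates. For $d\le L$, use (8) and (9). For $d>L$, we have $\sum_s(v^j_s-v^j_{s+d})^2=2\sum_s(v^j_s)^2$. These quantities add up to at most $2\sum_{s\in[L]}|x^s|\le2L$, while $\sum_{d>L}d^{-2}\le1/L$. Hence
$$\sum_{n\text{ peaked}}\ \sum_jE(v^j)\le\frac{1+\log L}{4(1-2/J)^2}+2.\tag{10}$$

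Next we bound the energy of one coordinate from below. Let $a_j=\#\{r:u_r\ge(j+1)h\}$ and $b_j=\#\{r:u_r>jh\}$. Since $1\le a_j\le b_j\le L$ and $b_{j+1}\le a_j$, we have $\sum_j\log(b_j/a_j)\le\log L$.

Apply Lemma 6 to each $v^j/h$, followed by the inequality between arithmetic and harmonic means. As $hQ=(1-1/J)U_n$,
$$\sum_jE(v^j)\ge\frac{\pi^2(1-1/J)^2h^2Q^2}{\log L+Q(5+\log J)}=\frac{\pi^2(1-1/J)^4\,U_n^2}{\log L+Q(5+\log J)}.$$
Summing over peaked coordinates and comparing with (10) gives
$$\limsup_{L\to\infty}\frac{\rho(L)}{\log^2L}\le\frac1{4\pi^2(1-1/J)^4(1-2/J)^2}.$$
Letting $J\to\infty$ completes the proof of Lemma 3. ∎

### B.2 Proof of Theorem 2

Work on $\mathcal G_a$. Let $R$ be the last phase, and let $R_k$ be the last phase in which arm $k$ is live for some agent. Let $t_k^\circ$ solve (1) with the final proxy gaps. Multiplying the optimizers in $\widetilde T^\star$ by $a^2/2$ makes them feasible for these problems, so
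$$\sum_k|t_k^\circ|\le\frac{a^2}2\,\widetilde T^\star.\tag{11}$$

Cauchy–Schwarz gives $|t|V_m(t)\ge1$, so $|t_k^\circ|\ge4^{R_k}$. The vector $4^r\mathbf 1$ is feasible in phase $r$, so $|t_k(r)|\le M4^r$. It follows that
$$\sum_{r\le R_k-L}|t_k(r)|\le|t_k^\circ|/3.\tag{12}$$
Indeed, either $L>R_k$ and the sum is empty, or $4^{L-1}\ge M$ and the sum is at most $\frac43M4^{R_k-L}\le4^{R_k}/3$.

The allocations with $R_k-L<r\le R_k$ form a chain ending at $t_k^\circ$, and all later allocations equal $t_k^\circ$. Therefore
$$\sum_k|t_k^{\max}(R)|\le\frac{a^2}2\big(\rho(L)+\tfrac13\big)\widetilde T^\star.$$
With $a=8$, Lemma 1 gives the first claim. Letting $\delta\to0$ and then $a\downarrow4$ gives the second. ∎

### B.3 Upper Bounds in Theorem 3

Appendix C extends Lemma 1 to the variants, which gives correctness and the number of phases. Define $t_k^\circ$ as above, using all constraints of (1) and the objective $|t|$. It is feasible in every phase and satisfies (11). We drop the index $k$ from the allocations.

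**Fresh.** Each allocation has mass at most $|t^\circ|$, those after phase $R_k$ vanish, and (12) still holds. Thus $\sum_r|t(r)|\le(L+\frac13)|t^\circ|$. Since $\beta_r\sim2\log(1/\delta)$, the overhead is at most $16(L+\frac13)$.

**Unfrozen.** Lemma 2, applied on the support of $t(r)$, gives $\sum_nt_n(r)^2/t_n^\circ\le|t^\circ|$. Over the phases $R_k-L<r\le R_k$, Cauchy–Schwarz yields
$$\big|\max_rt(r)\big|^2\le|t^\circ|\sum_r\sum_n\frac{t_n(r)^2}{t_n^\circ}\le L|t^\circ|^2.$$
With (12), the overhead is at most $16(\sqrt L+\frac13)$.

**Projected.** We have $t(r)\ge t(r-1)$, because raising a coordinate to its previous value preserves feasibility and decreases the objective. Hence $t^{\max}(R)=t(R)$.

In the variables $v=1/t$, the objective is $\sum_n(1/v_n+t_n(r-1)^2v_n)$ up to a constant. First-order optimality gives
$$\sum_n\frac{t_n(r)^2-t_n(r-1)^2}{t_n^\circ}\le\sum_n\frac{t_n(r)^2-t_n(r-1)^2}{t_n(r)}\le2\big(|t(r)|-|t(r-1)|\big).$$
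Summing over $r$ and applying Cauchy–Schwarz,
$$\frac{|t(R)|^2}{|t^\circ|}\le\sum_n\frac{t_n(R)^2}{t_n^\circ}\le2|t(R)|.$$
Thus $|t(R)|\le2|t^\circ|$. Both claims follow from (11) and Lemma 1. ∎

## C Supplementary Lemmas and Proofs

**Proof of Lemma 1.** We use three properties shared by W-CPE-BAI, Unfrozen and Projected:

- the allocation $t_k(r)$ is determined by the active sets so far;
- $t_k(0)>0$, because $W$ has a positive diagonal;
- live pairs satisfy $V_m(t_k(r))\le4^{-r}$, and hence $\Omega_{k,m}(r)\le2^{-r}$.

(i) On $\mathcal E$, no best arm is removed. If $k\ne k_m^\star$ is live in phase $r\ge1$, it survived phase $r-1$, so
$$\Delta'_{k,m}\le2\Omega_{k,m}(r-1)+2\Omega_{k_m^\star,m}(r-1)\le8\cdot2^{-r}.$$
If $k_m^\star$ is live, so is a suboptimal arm, whose gap is at least $\Delta'_{k_m^\star,m}$. Every proxy gap equals $2^{-r}$ for a phase $r$ in which the pair was live, and the case $r=0$ is trivial. Thus $\mathcal E\subseteq\mathcal G_8$.

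All counts are at least $\beta_\delta(\mathbf 1)t_k(0)$, which tends to infinity. Fix $\nu>0$ with $2\nu<(1-4/a)\Delta'_{\min}$. By the strong law of large numbers, all estimation errors are at most $\nu$ with probability tending to one. On this event best arms are empirically best, and surviving phase $r-1$ implies $\Delta'_{k,m}\le2\nu+4\cdot2^{-r}$. So $\mathcal G_a$ holds.

On $\mathcal G_a$, the existence of a live pair in phase $r$ gives $2^{-r}\ge\Delta'_{\min}/8$, which bounds the number of phases.

(ii) Suppose that $N_{k,n}$ increases in phase $q$. By minimality, lowering it by one violates a constraint of step 2. Since $\beta_\delta$ is nondecreasing, the violated constraint is its own. Hence $N_{k,n}(q)\le1+\beta_\delta(N_k(q))t_{k,n}(q)$. Considering the last increase of each coordinate, we get
$$\beta_\delta(\mathbf 1)\,t_k^{\max}(r)\le N_k(r)\le\mathbf 1+\beta_\delta(N_k(r))\,t_k^{\max}(r).$$
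For fixed $r$, the positive vector $t_k^{\max}(r)$ takes finitely many values, none depending on $\delta$. The upper bound forces $|N_k(r)|=O(\log(1/\delta))$. Thus $\beta_\delta(N_k(r))\sim2\log(1/\delta)$, and both equivalences follow. ∎

For Fresh, the estimate of a live pair in phase $r$ is conditionally Gaussian and unbiased, with variance at most $4^{-r}/\beta_r$. By a union bound, all these estimates have error at most $2^{-r}$ with probability at least $1-\delta$. In each fixed phase the errors also tend to zero in probability. The proof of (i) therefore applies, with this event in place of $\mathcal E$.

**Lemma 6.** *Let $v:\mathbb Z\to[0,1]$ have at most $b$ nonzero entries and equal $1$ on a set $A$ of size $a\ge1$. For every $J\ge1$,*
$$E(v)\ge\frac{\pi^2(1-1/J)^2}{\log(Jb/a)+5}.$$

*Proof.* By Parseval's identity, $E(v)=\frac1{2\pi}\int_{-\pi}^\pi\psi|\hat v|^2$, where
$$\psi(\theta)=\sum_{d\ge1}\frac{2-2\cos d\theta}{d^2}=\frac{|\theta|(2\pi-|\theta|)}2.$$
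Let $p=\mathbb 1_A/a$. Then $|\hat v|\le b$, $|\hat p|\le1$, $\frac1{2\pi}\int|\hat p|^2=1/a$, and $\frac1{2\pi}\int\hat v\,\overline{\hat p}=1$. The frequencies $|\theta|\le1/(Jb)$ contribute at most $1/J$ in modulus to the last expression. By Cauchy–Schwarz,
$$\Big(1-\frac1J\Big)^2\le E(v)\cdot\frac1{2\pi}\int_{1/(Jb)<|\theta|\le\pi}\frac{|\hat p|^2}{\pi}\Big(\frac1{|\theta|}+\frac1{2\pi-|\theta|}\Big)d\theta.$$
We bound the factor multiplying $E(v)$. The term $1/|\theta|$ contributes at most $\pi^{-2}\log(Jb/a)$ on $|\theta|\le1/a$, and at most $1/\pi$ on $|\theta|>1/a$. The other term contributes at most $1/\pi^2$. Since $\pi+1<5$, the claim follows. ∎
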